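# Randomized Gossiping with Tuned Effective Resistance Weights: Lower Bounds and Nearly Matching Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Effective resistance (ER) gossiping averages the node values of a simple connected graph by activating each edge with probability proportional to its effective resistance. The conductances that define these resistances can be tuned, and on the barbell graph tuning gives the optimal order of averaging time. We determine what tuning can guarantee in general. For large $n$, $15\log\log n\le D\le n$ and $\varepsilon\le1/4$, we construct an $n$-node graph of diameter at most $D$ on which *every* choice of conductances has $\varepsilon$-averaging time $\Omega(Dn^2\log(1/\varepsilon))$. The fastest gossiping on that graph needs only $O(D^2n\log(1/\varepsilon))$ steps. Conversely, every graph of diameter at most $D$ has conductances that meet the first bound up to a factor $O(\log n\log\log n)$.

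The obstruction is the triangle inequality. For fixed $\alpha\ge1$ and the same range of parameters, the best weights that are $\alpha$-th powers of a pseudometric have worst-case averaging time $\Theta\big(nD^2(n/D)^{4/(\alpha+3)}\log(1/\varepsilon)\big)$. Finally, we allow both arbitrary conductances and an arbitrary nondecreasing function of the resistances. On planar graphs, the worst-case loss against the fastest gossiping is then $n^{2/3}$ up to polylogarithmic factors.

**Keywords:** randomized gossiping, effective resistance, algebraic connectivity, lower bounds

## 1 Introduction

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a simple connected graph with $n\ge3$ nodes, $m$ edges and diameter $\mathcal D$. Positive conductances $w=(w_e)_{e\in\mathcal E}$ turn $\mathcal G$ into a resistor network, whose effective resistances we denote by $R^w_{ij}$. In ER gossiping, proposed by Aybat and Gürbüzbalaban [3], each step selects an edge $(i,j)$ with probability proportional to $R^w_{ij}$ and replaces the values at $i$ and $j$ by their mean.

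Can, Soori, Aybat, Dehnavi and Gürbüzbalaban [5] analyzed this method with unit conductances. On the barbell graph, they showed that it reduces the averaging time of uniform gossiping from $\Theta(n^3\log(1/\varepsilon))$ to $\Theta(n^2\log(1/\varepsilon))$. For general graphs they proved the bound $O(\mathcal Dn^3\log(1/\varepsilon))$.

The average to be computed does not depend on $w$, so the designer is free to choose the conductances. This freedom is substantial. On a tree, $R^w_e=1/w_e$, and every positive distribution on the edges can be obtained. On the barbell graph, a good choice saves a further factor of order $n$ (Section 2.3). One could also sample according to an increasing function of $R^w_e$, to put more emphasis on bottlenecks. We study how far these changes can improve the guarantees of [5].

**Contributions.** First, we consider weights that are $\alpha$-th powers of an arbitrary pseudometric, for fixed $\alpha\ge1$. Over graphs of diameter at most $D$, where $15\log\log n\le D\le n$, we determine the best possible guarantee up to a constant depending on $\alpha$ (Result 1). It exceeds the guarantee for unrestricted weights by the factor $(n/D)^{4/(\alpha+3)}$.

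Second, we show that tuned resistances are as good as arbitrary pseudometrics, up to a factor $O(\log n\log\log n)$ (Result 2). Up to this factor, tuning therefore improves the $Dn^3$ of [5] to $Dn^2$. In the above range of $D$ it can go no further. In particular, there are graphs on which all choices of conductances lose a factor $\Omega(n/\log\log n)$ against the fastest gossiping.

Third, we construct planar graphs on which every nondecreasing function of the resistances, under every choice of conductances, loses a factor $\Omega(n^{2/3}/\log^7n)$ (Result 3). The exponent $2/3$ is sharp for planar graphs.

Without the factor $\log(1/\varepsilon)$, all our lower bounds also hold when the weights are chosen anew at each step using the current node values (Corollary 4).

**Related work.** Boyd et al. [4] related the averaging time to a spectral gap. Optimizing this gap with unrestricted wake-up rates is a semidefinite program [11, 16]. Olesker-Taylor and Zanetti [13, Theorem C] bounded its value in terms of the diameter, and their bound is our benchmark. The embedding lower bounds of Roch [14] and Sun et al. [16] apply to the optimal weights, so they do not separate a particular rule from the optimum. Ghosh, Boyd and Saberi [9] also tune conductances, with the different aim of minimizing the total resistance. We know of no earlier lower bound separating ER gossiping with arbitrary conductances from the fastest gossiping.

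Several ingredients of our proofs come from earlier work. The duality argument follows the viewpoint of [14, 16], and the count of edges across thin levels is borrowed from Even and Tarjan [8]. An edge in parallel with many long paths is a familiar hard instance for electrical flows [6]. Our shortcut trees are related to the shallow trees on the line studied in [7], and our planar graphs are variants of the diamond graphs of [10]. Result 2 uses the low-stretch spanning trees of Abraham and Neiman [1], with edge multiplicities as in [2].

**Outline.** Section 2 defines the classes of weights. Section 3 states the main results, and Section 4 proves them. Section 5 concludes. Appendices A and B contain the proofs of two propositions and the supporting results.

**Notation.** A *weight vector* is a nonzero $q\in\mathbb R_{\ge0}^{\mathcal E}$, and $|q|\triangleq\sum_eq_e$. For $f\in\mathbb R^{\mathcal N}$ and $e=(i,j)$, let $\nabla_ef\triangleq|f_i-f_j|$. The Laplacian $\mathcal L_q$ is defined by $f^\top\mathcal L_qf=\sum_eq_e(\nabla_ef)^2$. Its second smallest eigenvalue $\lambda_2(\mathcal L_q)$ is nondecreasing in each $q_e$. A *pseudometric* is a metric that may vanish on distinct points, and we write $\rho_e=\rho(i,j)$. Norms are Euclidean and $\log$ is the natural logarithm. Implicit constants, and the meaning of "large $n$", depend at most on $\alpha$. Throughout, $0<\varepsilon\le1/4$.

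## 2 Preliminaries

### 2.1 Randomized gossiping

Gossiping with weights $q$ starts from a vector $y^0$ with mean $\bar y$. At step $k$ it draws an edge $e=(i,j)$ with probability $q_e/|q|$ and sets $y_i^{k+1}=y_j^{k+1}=(y_i^k+y_j^k)/2$, leaving the other values unchanged. In the notation of [5], this is the algorithm with the symmetric matrix $P_{ij}=q_{ij}/(2|q|)$. Its $\varepsilon$-averaging time is
$$T_{ave}(\varepsilon)\triangleq\sup_{y^0\ne0}\ \inf\big\{k:\ \mathbb P\big(\|y^k-\bar y\mathbf 1\|\ge\varepsilon\|y^0\|\big)\le\varepsilon\big\}.$$

**Theorem 1** ([4, Theorem 3]; see [5, Theorem 1]). *Let $\lambda$ be the second largest eigenvalue of the expected iteration matrix $I-\mathcal L_q/(2|q|)$. Then*
$$\frac{\log(1/\varepsilon)}{2\log(1/\lambda)}\le T_{ave}(\varepsilon)\le\frac{3\log(1/\varepsilon)}{\log(1/\lambda)}.$$

Define
$$\tau(q)\triangleq\frac{|q|}{\lambda_2(\mathcal L_q)}\in(0,\infty].$$
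The trace of $\mathcal L_q$ is $2|q|$, so $\tau(q)\ge(n-1)/2$ and $\lambda=1-1/(2\tau(q))\ge1/2$. Theorem 1 therefore gives
$$T_{ave}(\varepsilon)=\Theta\big(\tau(q)\log(1/\varepsilon)\big).\tag{1}$$

We call an algorithm *adaptive* if it selects a new weight vector before each step, as a function of $y^0$ and the history so far. Its averaging time is defined by the same formula.

### 2.2 Fastest gossiping

Let $\tau^*\triangleq\inf_q\tau(q)$, where $q$ ranges over all weight vectors. The next bound is [13, Theorem C] up to its constant. We include a short proof.

**Lemma 2.** $\tau^*\le n\mathcal D^2$.

*Proof.* Fix a root $o$ and a shortest path from each node to $o$. Let $q_e$ count the paths that use $e$, so that $|q|\le n\mathcal D$. Cauchy–Schwarz along each path gives, for $f\perp\mathbf 1$,
$$\|f\|^2\le\sum_v(f_v-f_o)^2\le\mathcal D\,f^\top\mathcal L_qf .$$
Hence $\lambda_2(\mathcal L_q)\ge1/\mathcal D$. ∎

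### 2.3 ER gossiping with tuned conductances

Regard $R^w=(R^w_e)_{e\in\mathcal E}$ as a weight vector, and define
$$\tau_{ER}\triangleq\inf_w\tau(R^w),\qquad \tau_{mon}\triangleq\inf_{w,\phi}\tau\big(\phi(R^w)\big).$$
Here $\phi:(0,\infty)\to[0,\infty)$ is any nondecreasing function, applied entrywise, with $\phi(R^w)\neq0$. Both $w$ and $\phi$ may depend on the whole graph. Clearly $\tau^*\le\tau_{mon}\le\tau_{ER}$.

For an example, take the barbell graph: two cliques of size $\tilde n=n/2\ge3$ joined by an edge $(i^*,j^*)$. Give conductance $1/n$ to all edges incident to $i^*$ or $j^*$, and conductance $1$ to the others. There are three kinds of edges.

- The edge $(i^*,j^*)$ has effective resistance $n$.
- An edge from $i^*$ or $j^*$ into its own clique has effective resistance between $n/(\tilde n-1)$ and $(n+1)/(\tilde n-1)$. For the lower bound, short the other nodes of the clique. For the upper bound, split a unit flow evenly among them and forward it to the target.
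- Every other edge lies in a clique of size $\tilde n-1$ with unit conductances, so its effective resistance is at most $2/(\tilde n-1)$.

Thus $|R^w|=O(n)$. Moreover, $R^w$ dominates the weights of Lemma 2 rooted at $i^*$, so $\lambda_2(\mathcal L_{R^w})\ge1/3$. Hence $\tau_{ER}=\Theta(n)$, which is the optimal order.

**Remark 3.** Result 3 of [5] states that $\Theta(n^2\log(1/\varepsilon))$ is optimal on the barbell graph among symmetric $P$. Its proof takes $P$ to be doubly stochastic up to scaling, which means that all nodes wake up at the same rate. Lemma 2 shows that this hypothesis is needed.

### 2.4 Distance-based gossiping

For $\alpha\ge1$, let
$$\mathcal M_\alpha\triangleq\{(\rho_e^\alpha)_{e\in\mathcal E}:\ \rho\text{ is a pseudometric on }\mathcal N\},\qquad\tau_\alpha\triangleq\inf_{0\ne q\in\mathcal M_\alpha}\tau(q).$$
If $\rho$ and $\rho'$ are pseudometrics, then so is $(\rho^\alpha+\rho'^\alpha)^{1/\alpha}$, by Minkowski's inequality. Hence $\mathcal M_\alpha$ is a convex cone. These cones contain many natural rules:

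- Effective resistance is a metric [12], so $R^w\in\mathcal M_1$ for every $w$.
- Uniform choice of a neighbor, with arbitrary wake-up probabilities $p_i$, gives $q_{ij}=p_i/d_i+p_j/d_j$, where $d_i$ is the degree. This vector lies in $\mathcal M_1$.
- Squared Euclidean distances lie in $\mathcal M_2$. Examples are the squared differences of a Fiedler vector and the squared distances between rows of the Laplacian pseudoinverse.
- The adaptive rule $q_{ij}=|y_i^k-y_j^k|^\alpha$ uses weights in $\mathcal M_\alpha$. It is the weighted Kaczmarz method of [15] applied to the consensus equations.

## 3 Main Results

We state the results for $\tau$. By (1), multiplying by $\log(1/\varepsilon)$ gives the corresponding averaging times. The first result measures the cost of the triangle inequality.

**Result 1.** *Fix $\alpha\ge1$ and let $\theta=4/(\alpha+3)$.*

*(i) Every simple connected graph satisfies*
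$$\tau_\alpha\le16\,n\mathcal D^2(n/\mathcal D)^\theta,\qquad \tau_\alpha\le\min\big\{16\,n^\theta,\ 4\,m^{2/(\alpha+2)}\big\}\,\tau^*.$$

*(ii) For large $n$ and $15\log\log n\le D\le n$, some $n$-node graph of diameter at most $D$ has*
$$\tau_\alpha=\Omega\big(nD^2(n/D)^\theta\big).$$

*(iii) For large $n$ and $0<\eta\le1$, some $n$-node graph of diameter at most $7+5\log(1/\eta)$ has $\tau_\alpha=\Omega(n^{1+\theta-\eta})$.*

The first bound in (i) increases with $\mathcal D$, so (ii) is tight up to a constant factor. With Lemma 2, these two parts also place the largest ratio $\tau_\alpha/\tau^*$ on $n$ nodes between $\Omega((n/\log\log n)^\theta)$ and $16n^\theta$.

The next result transfers the case $\alpha=1$ to ER gossiping.

**Result 2.** *Every simple connected graph satisfies $\tau_1\le\tau_{ER}\le O(\log n\log\log n)\,\tau_1$. Consequently,*
$$\tau_{ER}=O(\mathcal Dn^2\log n\log\log n),\qquad\frac{\tau_{ER}}{\tau^*}=O\big(\min\{n,m^{2/3}\}\log n\log\log n\big).$$
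*For large $n$ and $15\log\log n\le D\le n$, some $n$-node graph of diameter at most $D$ has $\tau_{ER}=\Omega(Dn^2)$ and $\tau^*\le D^2n$.*

A nearly linear loss already occurs at bounded diameter. For each fixed $\eta\in(0,1]$, the graphs of Result 1(iii) with $\alpha=1$ have $\tau^*$ linear in $n$ and $\tau_{ER}=\Omega(n^{2-\eta})$.

Since $\theta\to0$ as $\alpha\to\infty$, one might expect a high power of the tuned resistances to be nearly optimal. A second obstruction, specific to electrical networks, rules this out.

**Result 3.** *For large $n$, there is a planar $n$-node graph of diameter $O(\log^2n)$ with*
$$\tau_{mon}=\Omega\big(n^{5/3}/\log^3n\big),\qquad\tau^*=O(n\log^4n).$$
*Conversely, every simple connected planar graph satisfies $\tau_{mon}\le\tau_{ER}=O(n^{2/3}\log n\log\log n)\,\tau^*$.*

Thus, on planar graphs, no nondecreasing transformation improves the worst-case ratio of the linear rule by more than a polylogarithmic factor.

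**Corollary 4.** *The lower bounds on $\tau_\alpha$, $\tau_{ER}$ and $\tau_{mon}$ for the graphs constructed in Results 1–3 are also lower bounds on $T_{ave}(\varepsilon)$ for every adaptive algorithm whose weights always belong to the corresponding class.*

## 4 Proofs of Main Results

Each lower bound comes from one test vector that has small energy under all admissible weights at once. The following lemma, proved in Appendix B, converts such a vector into a time bound.

**Lemma 5.** *Let $\mathcal Q$ be a set of weight vectors. Suppose that $f$ equals $0$ on at least $n/4$ nodes, equals $H>0$ on at least $n/4$ nodes, and satisfies $f^\top\mathcal L_qf\le\Lambda|q|$ for all $q\in\mathcal Q$. Then $\tau(q)\ge nH^2/(8\Lambda)$ for all $q\in\mathcal Q$. Moreover, every adaptive algorithm with weights in $\mathcal Q$ has $T_{ave}(\varepsilon)\ge nH^2/(32\Lambda)$.*

All the constructions below are analyzed through Lemma 5, so their proofs also establish Corollary 4.

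### 4.1 Proof of Result 1 via duality and layered graphs

**Upper bounds.** Since $\mathcal M_\alpha$ is a convex cone, it is enough to connect two nodes cheaply and then add the resulting weights. Put
$$K(d)\triangleq d^2\min\big\{16(n/d)^\theta,\ 4(m/d)^{2/(\alpha+2)}\big\}.$$
The next proposition is proved in Appendix A.

**Proposition 6.** *If $u\ne v$ are at graph distance at most $d$, then there is $q^{uv}\in\mathcal M_\alpha$ such that $|q^{uv}|\le K(d)$ and $f^\top\mathcal L_{q^{uv}}f\ge(f_u-f_v)^2$ for all $f$.*

Fix a root $o$ and let $q=\sum_{v\ne o}q^{ov}$. Then $|q|\le nK(\mathcal D)$. For $f\perp\mathbf 1$ we have $f^\top\mathcal L_qf\ge\sum_v(f_v-f_o)^2\ge\|f\|^2$. Hence $\tau_\alpha\le nK(\mathcal D)$.

Next, given any weight vector $p$, let $q=\sum_{(u,v)\in\mathcal E}p_{uv}q^{uv}$, using $d=1$. Then $\mathcal L_q\succeq\mathcal L_p$ and $|q|\le K(1)|p|$. Hence $\tau_\alpha\le K(1)\tau^*$, which completes part (i).

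**Lower bounds.** We build a long, dense chain and add a few shortcuts that make its diameter small. Fast gossiping must use the shortcuts often. However, the triangle inequality forces any weight on a shortcut to be accompanied by much more weight on the chain.

Let $\beta=(\alpha+3)/2=2/\theta\ge2$, and let $r\ge1$ and $\ell\ge2$ be integers with $12r\ell^\beta\le n$. The *span* of a pair $e=\{i,j\}$ of integers is $\sigma_e=|i-j|$. Suppose that we have a tree on $\{0,\dots,\ell\}$ that contains the edge $\{0,\ell\}$, has every point within $J$ steps of $0$ or $\ell$, and satisfies
$$\sum_e\sigma_e^2\le A\ell^2.\tag{2}$$
Note that $A\ge1$. The graph is constructed as follows.

1. Take *hubs* $x_0,\dots,x_{r\ell}$. Place a translated copy of the tree on each of the $r$ blocks $x_{b\ell},\dots,x_{(b+1)\ell}$. Call these edges *shortcuts*, and let $s_i$ be the sum of $\sigma_e^2$ over the shortcuts at $x_i$.
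2. For each $i$, take a new *layer* $V_i$ of $\lceil\ell^{\beta-1}+s_i/A\rceil$ nodes.
3. Bring the number of nodes up to $n$ by enlarging $V_0$ and $V_{r\ell}$ as equally as possible.
4. Join $x_i$ to all of $V_i$, and join every node of $V_i$ to every node of $V_{i+1}$.

By (2), $\sum_is_i\le2rA\ell^2$. The first two steps therefore use at most
$$(r\ell+1)(\ell^{\beta-1}+2)+2r\ell^2\le6r\ell^\beta\le n/2$$
nodes. So step 3 is possible, and each end layer together with its hub has at least $n/4$ nodes. Every node is within $J+1$ steps of the path $x_0,x_\ell,\dots,x_{r\ell}$, so
$$\mathcal D\le r+2J+2.\tag{3}$$

Let $f$ equal $i$ on $V_i\cup\{x_i\}$. The following estimate is proved in Appendix A.

**Proposition 7.** *On this graph, $f^\top\mathcal L_qf\le3^\alpha A\,|q|$ for every $q\in\mathcal M_\alpha$.*

Assume that $n\ge24\cdot2^\beta$ and $r\le n/(12\cdot2^\beta)$. Take $\ell=2^h$ to be the largest power of two with $12r\ell^\beta\le n$. Then $h\ge1$ and $\ell^2\ge(n/r)^\theta/48$. Lemma 5 with $H=r\ell$ gives
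$$\tau_\alpha\ge\frac{nr^2\ell^2}{8\cdot3^\alpha A}=\Omega\Big(\frac{nr^2(n/r)^\theta}{A}\Big).\tag{4}$$
For each integer $a\in[1,h]$, Lemma 10 in Appendix B supplies a tree with $A=2^a+5$ and $J\le2+\log_{3/2}(h/a)$.

For part (ii), take $a=1$ and $r=\lceil D/(24\cdot2^\beta)\rceil$, which is at most $n/(12\cdot2^\beta)$. Then $A=7$, and (4) is the claimed bound. Since $h\le\log_2n$, inequality (3) gives
$$\mathcal D\le D/96+9+5\log\log n\le D.$$

For part (iii), take $r=1$ and $a=\lceil\eta h\rceil$. Then $A\le7n^\eta$, so (4) is again the claimed bound. Inequality (3) gives $\mathcal D\le7+5\log(1/\eta)$. ∎

### 4.2 Proof of Result 2 via low-stretch spanning trees

Since $R^w\in\mathcal M_1$, we have $\tau_1\le\tau_{ER}$. For the other direction we use the following theorem.

**Theorem 8** (Abraham and Neiman [1]). *A connected graph with $n'$ nodes, $m'$ edges and positive edge lengths $l_e$ has a spanning tree $T'$ such that*
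$$\sum_e d_{T'}(e)/l_e=O(m'\log n'\log\log n'),$$
*where $d_{T'}(e)$ is the distance in $T'$ between the ends of $e$.*

Let $q=(\rho_e)_e\in\mathcal M_1$ have $\tau(q)<\infty$. Adding $|q|/m$ to the distance between any two distinct nodes doubles $|q|$ and does not decrease $\lambda_2$. At the cost of a factor of two, we may therefore assume that all $\rho_e>0$.

Replace each edge $e$ by $\mu_e=\lceil m\rho_e/|q|\rceil$ parallel paths, each consisting of two edges of length $\rho_e/2$. Since $\sum_e\mu_e\le2m$, the new graph has at most $4m$ edges and $n^2$ nodes. Let $T'$ be its tree from Theorem 8. Let $T$ consist of the original edges one of whose paths lies entirely in $T'$. Then $T$ is a spanning tree of $\mathcal G$, and with edge lengths $\rho_e$ we have $d_T=d_{T'}$ on $\mathcal N$.

For each path replacing $e$, the ratio $d_T(e)/\rho_e$ is at most the mean of the two terms that this path contributes to the sum in Theorem 8. Therefore
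$$\frac m{|q|}\sum_ed_T(e)\le\sum_e\mu_e\frac{d_T(e)}{\rho_e}=O(m\log n\log\log n).$$
The triangle inequality also gives $d_T(e)\ge\rho_e$ for every $e$. Hence the weight vector $(d_T(e))_e$ satisfies $\tau(d_T)=O(\log n\log\log n)\,\tau(q)$.

Now set $w_e=1/\rho_e$ on $T$ and $w_e=\zeta>0$ elsewhere. As $\zeta\to0$ the network converges to the connected network $T$, so $R^w_e\to d_T(e)$ and $\tau(R^w)\to\tau(d_T)$. This proves $\tau_{ER}=O(\log n\log\log n)\,\tau_1$. The remaining claims follow from Result 1 with $\alpha=1$ and Lemma 2. ∎

### 4.3 Proof of Result 3 via series and parallel reductions

The upper bound follows from Result 2, because a simple planar graph has $m\le3n$.

For the lower bound, let $\ell$ be the largest integer with $12\ell^{3\ell}\le n$. For large $n$ we have $2\le\ell\le\log n$. Start with a single edge $(s,t)$, of level $0$. For $j=0,\dots,\ell-1$, join the ends of each level-$j$ edge $e$ by $\ell^2+\ell$ new, internally disjoint paths of $\ell$ edges each, and keep $e$. The new edges have level $j+1$ and are the *children* of $e$.

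The number of edges, and hence of nodes, is at most $2(\ell^3+\ell^2)^\ell\le6\ell^{3\ell}\le n/2$. Bring the number of nodes up to $n$ by attaching leaves to $s$ and $t$ as equally as possible. The resulting graph is simple and planar. Each node created at a given level is within $\ell/2$ steps of an older node, so $\mathcal D\le\ell^2+1$. Lemma 2 gives $\tau^*=O(n\log^4n)$.

**Lemma 9.** *For all positive conductances $w$, every edge $e$ of level less than $\ell$ has at least $\ell^2$ children $g$ with $R^w_g\ge R^w_e$.*

*Proof.* Let $\pi=(g_1,\dots,g_\ell)$ be one of the paths added to $e$. The edge $g_i$ and its descendants form a network that meets the rest of the graph only at the ends of $g_i$. Let $a_i$ be the resistance of this network alone between these two nodes, and put $r_\pi=\sum_ia_i$. The edges outside these $\ell$ networks form one more network, which contains $e$. Let $b_\pi$ be its resistance between the ends of $e$.

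These $\ell+1$ networks are joined in a ring, so
$$R^w_e=\frac{r_\pi b_\pi}{r_\pi+b_\pi},\qquad R^w_{g_i}=\frac{a_i(r_\pi+b_\pi-a_i)}{r_\pi+b_\pi}.$$
Subtracting gives
$$R^w_{g_i}-R^w_e=\frac{(a_i-b_\pi)(r_\pi-a_i)}{r_\pi+b_\pi}.$$

Call $\pi$ *bad* if $R^w_{g_i}<R^w_e$ for all $i$. On a bad path every $a_i<b_\pi$. Thus $r_\pi<\ell b_\pi$, and
$$\frac{R^w_e}{r_\pi}=\frac{b_\pi}{r_\pi+b_\pi}>\frac1{\ell+1}.$$
The paths added to $e$, with their descendants, are in parallel between the ends of $e$. Hence $\sum_\pi R^w_e/r_\pi\le1$, and at most $\ell$ of the $\ell^2+\ell$ paths are bad. Each remaining path contains a suitable child. ∎

Let $q=\phi(R^w)$ with $\phi$ nonnegative and nondecreasing, and let $Q_j$ be the total weight of the level-$j$ edges. Distinct edges have disjoint sets of children, so Lemma 9 gives $Q_{j+1}\ge\ell^2Q_j$.

Set $f=0$ on $s$ and its leaves, and $f=\ell^\ell$ on $t$ and its leaves. Extend $f$ by linear interpolation along each added path. A level-$j$ edge then has $\nabla_ef=\ell^{\ell-j}$, so
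$$f^\top\mathcal L_qf=\sum_{j=0}^\ell\ell^{2(\ell-j)}Q_j\le(\ell+1)Q_\ell\le(\ell+1)|q|.$$
Lemma 5 yields $\tau_{mon}\ge n\ell^{2\ell}/(8(\ell+1))$. By the maximality of $\ell$, we have $n<12(\ell+1)^{3\ell+3}=O(\ell^{3\ell+3})$, and so $\ell^{2\ell}=\Omega(n^{2/3}/\ell^2)$. Since $\ell\le\log n$, the claim follows. ∎

## 5 Conclusions

For graphs of diameter at most $D$, with $15\log\log n\le D\le n$, the best guarantee that tuning the conductances can give ER gossiping is $Dn^2\log(1/\varepsilon)$, up to a factor $O(\log n\log\log n)$. The lower bound uses only the triangle inequality. Nondecreasing transformations of the resistances need not obey that inequality, but they still lose a polynomial factor on planar graphs.

Our upper bounds assert that good weights exist and do not count the cost of finding them. Our lower bounds do not cover momentum, or schemes that select neighbors by resistance while tuning the wake-up rates separately. Two questions remain open. One is whether $\tau_{ER}=O(\tau_1)$. The other is the worst-case exponent of $n$ in $\tau_{mon}/\tau^*$ on general graphs, which our results place between $2/3$ and $1$.

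## Appendix A: Proof of Propositions 6 and 7

*Proof of Proposition 6.* Let
$$\mathcal Q=\{q\in\mathcal M_\alpha:|q|=1\},\qquad\mathcal F=\{g\in[0,1]^{\mathcal N}:g_u=0,\ g_v=1\}.$$
Both sets are convex and compact. For the compactness of $\mathcal Q$, note that the pseudometrics with $\sum_e\rho_e^\alpha=1$ form a closed set, which is bounded because $\mathcal G$ is connected.

The function $g^\top\mathcal L_qg$ is linear in $q$ and convex in $g$. By the minimax theorem it has a saddle point $(q^0,g^0)$, where $q$ maximizes and $g$ minimizes. Its value is positive, since $\mathcal Q$ contains the constant weights. Write this value as $H^{-2}$ with $H>0$.

Set $q^{uv}=H^2q^0$. Truncating a function to $[0,1]$ does not increase its energy. After an affine rescaling, this gives $g^\top\mathcal L_{q^{uv}}g\ge(g_u-g_v)^2$ for all $g\in\mathbb R^{\mathcal N}$. It remains to show that $H^2\le K(d)$.

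Let $f=Hg^0$. The saddle point property and homogeneity give
$$\sum_eq_e(\nabla_ef)^2\le\sum_eq_e\qquad\text{for all }q\in\mathcal M_\alpha.$$
Call $e$ *short* if $\nabla_ef\le2$. Every other edge has $q_e\le q_e(\nabla_ef)^2/4$. Moving those terms to the left gives
$$\sum_eq_e(\nabla_ef)^2\le\frac43\sum_{e\text{ short}}q_e.\tag{5}$$

For a measurable set $U\subseteq[0,H]$ of measure $|U|$, let $\rho(i,j)$ be the measure of the part of $U$ between $f_i$ and $f_j$. This is a pseudometric with $\rho_e\le\nabla_ef$ and $\rho(u,v)=|U|$. Apply Hölder's inequality along a shortest $u$–$v$ path, and then apply (5) to $q_e=\rho_e^\alpha$. This gives
$$\frac{|U|^{\alpha+2}}{d^{\alpha+1}}\le\sum_e\rho_e^{\alpha+2}\le\frac43\sum_{e\text{ short}}\rho_e^\alpha.\tag{6}$$

First take $U=[0,H]$. Short edges have $\rho_e\le2$, so $H^{\alpha+2}\le2^{\alpha+2}md^{\alpha+1}$. Equivalently, $H^2\le4d^2(m/d)^{2/(\alpha+2)}$.

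For the other bound, let $N(z)$ be the number of nodes $i$ with $|f_i-z|\le2$, so that $\int_{\mathbb R}N=4n$. Take
$$U=\{z\in[0,H]:N(z)\le8n/H\}.$$
Markov's inequality gives $|U|\ge H/2$. If $z$ lies between the values of $f$ at the ends of a short edge, then both ends are counted by $N(z)$. Since the graph is simple, there are at most $N(z)^2/2$ such edges. Consequently,
$$\sum_{e\text{ short}}\rho_e^\alpha\le2^{\alpha-1}\sum_{e\text{ short}}\rho_e\le2^{\alpha-1}\int_U\frac{N(z)^2}2\,dz\le2^{\alpha-1}\,\frac{16n^2}H.$$
Substituting in (6) gives $H^{\alpha+3}\le4^{\alpha+3}n^2d^{\alpha+1}$, that is, $H^2\le16d^2(n/d)^\theta$. ∎

*Proof of Proposition 7.* Write $q_e=\rho_e^\alpha$. Let $X_i$ be the total weight between $x_i$ and $V_i$, and let $Y_i$ be the total weight between $V_i$ and $V_{i+1}$.

Choose nodes $v_i\in V_i$ independently and uniformly at random. For a shortcut $e=(x_i,x_j)$ with $i<j$, apply the triangle inequality along the path $x_i,v_i,v_{i+1},\dots,v_j,x_j$. By convexity of $z\mapsto z^\alpha$,
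$$q_e\le3^{\alpha-1}\Big(\rho(x_i,v_i)^\alpha+\rho(x_j,v_j)^\alpha+\sigma_e^{\alpha-1}\sum_{p=i}^{j-1}\rho(v_p,v_{p+1})^\alpha\Big).$$
Take expectations and multiply by $\sigma_e^2$. Since $|V_p||V_{p+1}|\ge\ell^{2\beta-2}=\ell^{\alpha+1}$ and $\sigma_e\le\ell$, we obtain
$$\sigma_e^2q_e\le3^{\alpha-1}\Big(\frac{\sigma_e^2}{|V_i|}X_i+\frac{\sigma_e^2}{|V_j|}X_j+\frac{\sigma_e^2}{\ell^2}\sum_{p=i}^{j-1}Y_p\Big).$$

Now sum over all shortcuts. Inside the parentheses, the coefficient of $X_i$ becomes $s_i/|V_i|\le A$. The shortcuts that contribute to a given $Y_p$ all belong to one copy of the tree, so its coefficient is at most $A$ by (2). Therefore
$$f^\top\mathcal L_qf=\sum_pY_p+\sum_{e\text{ shortcut}}\sigma_e^2q_e\le(1+3^{\alpha-1}A)|q|\le3^\alpha A|q|.\qquad∎$$

## Appendix B: Supporting Results

*Proof of Lemma 5.* Subtracting the mean of $f$ does not change its energy. After doing so, $f\perp\mathbf 1$ and $\|f\|^2\ge nH^2/8$. The Rayleigh quotient gives $\tau(q)\ge\|f\|^2/\Lambda$ for all $q\in\mathcal Q$.

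For an adaptive algorithm, start from $y^0=f$. If step $k$ activates $(i,j)$, put $a_k=f_i-f_j$ and $b_k=y_i^k-y_j^k$. The update rule gives
$$\langle f,y^k-y^{k+1}\rangle=\tfrac12a_kb_k,\qquad\|y^k\|^2-\|y^{k+1}\|^2=\tfrac12b_k^2.$$
Fix a number of steps $T$ and let $S=\sum_{k<T}a_k^2$. The second identity gives $\sum_{k<T}b_k^2\le2\|f\|^2$. Summing the first identity and applying Cauchy–Schwarz, we find
$$\|f\|^2-\langle f,y^T\rangle\le\|f\|\sqrt{S/2}.$$
Thus $\|y^T\|\le\|f\|/2$ implies $S\ge\|f\|^2/2$.

Conditional on the past, the mean of $a_k^2$ is at most $\Lambda$, whichever weights in $\mathcal Q$ are selected. Hence $\mathbb ES\le T\Lambda$, and Markov's inequality gives
$$\mathbb P\big(\|y^T\|\le\|f\|/2\big)\le2T\Lambda/\|f\|^2.$$
Reaching accuracy $\varepsilon$ requires this probability to be at least $1/2$. So $T\ge\|f\|^2/(4\Lambda)\ge nH^2/(32\Lambda)$. ∎

**Lemma 10.** *Let $1\le a\le h$ be integers and let $\ell=2^h$. There is a tree on $\{0,\dots,\ell\}$ that contains the edge $\{0,\ell\}$, satisfies (2) with $A=2^a+5$, and has every point within $J\le2+\log_{3/2}(h/a)$ steps of $0$ or $\ell$.*

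*Proof.* Put $a_0=0$ and $a_1=a$. For $j\ge1$, put $a_{j+1}=\min\{h,\lceil3a_j/2\rceil\}$, and stop at the first $J$ with $a_J=h$. Then $J\le2+\log_{3/2}(h/a)$, and $a_j\ge j$ for $j\le J$.

Let $Z_j$ be the set of multiples of $\ell2^{-a_j}$ in $\{0,\dots,\ell\}$. Join the two points of $Z_0$. At stage $j=1,\dots,J$, join each point of $Z_j\setminus Z_{j-1}$ to the nearest point of $Z_{j-1}$ on its left. This gives a spanning tree in which every point is within $J$ steps of $Z_0$.

Stage $j$ adds at most $2^{a_j}$ edges of span at most $\ell2^{-a_{j-1}}$. It therefore contributes at most $2^{a_j-2a_{j-1}}\ell^2$ to (2). For $j=1$ this is $2^a\ell^2$. For $j\ge2$ we have $a_j-2a_{j-1}\le(1-a_{j-1})/2\le(2-j)/2$. Including the edge $\{0,\ell\}$, the total is at most
$$\Big(1+2^a+\sum_{j\ge2}2^{(2-j)/2}\Big)\ell^2\le(2^a+5)\ell^2.\qquad∎$$
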